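# Braid Statistics, Close Pairs, and the Maxwell Distribution in Two Dimensions - Exact Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the velocities of anyons can be Maxwellian. For a statistics parameter $0<\nu<1$, we show that no state of two or more anyons in the plane has a velocity distribution with an exponential moment in two different directions. We then take any finite number of point anyons in a box, observed away from the walls, in any state of finite mean square energy. The probability that a component of the mechanical momentum exceeds $K$ in modulus equals $\Gamma(-\nu)^{-2}$ times the probability of a neighbour within $\hbar/K$, up to $o(K^{-2-2\nu})$. In thermal equilibrium both are of exact order $K^{-2-2\nu}$, so the fourth moment of the velocity is infinite. Finally, we find the first coefficient in the density expansion of the distribution in closed form. It consists of an exchange term and a positive superposition of hotter Maxwellians, whose weights obey a sum rule.

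## 1. Introduction

One of the links between quantum chaos and statistical mechanics passes through the momentum distribution. Berry's conjecture [1] represents a chaotic eigenfunction by plane waves on the energy shell, and Srednicki [2] deduced from it the Maxwell, Bose-Einstein and Fermi-Dirac laws. Jain and Alonso [3] carried this programme to anyons by summing over the braid group. Their first correction to the Maxwellian $M_T$ is a multiple of $M_{T/2}-M_T$, as for bosons and fermions, with a coefficient given by a counting problem for braids. Comparison with the second virial coefficient of Arovas, Schrieffer, Wilczek and Zee [4] led them to a sum rule for this coefficient.

There is, however, a prior question. If momentum means mass times velocity, as it does in the kinetic formula for the pressure, does braid statistics allow a distribution of this shape at all? We shall see that it does not, and we shall find what takes its place.

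Dubček et al. [5] pointed out that the two components of the mechanical momentum of an anyon cannot be diagonalized together, and proposed the density after free expansion as a substitute. Each single component is nevertheless a gauge-invariant observable, and this is what we study. Cioslowski, Brown and Maciążek [6] found the asymptotics of the natural occupation numbers of two anyons, which depend on the gauge. The idea that a momentum tail measures close pairs is due to Kimball and to Tan [7], for interacting particles, and has been developed for one-dimensional anyons in [8]. We know of no such relation for anyons in the plane (see [9] for a review), and of no calculation of their velocity distribution.

Throughout, $0<\nu<1$ and $\hbar=2m=k_B=1$. In Section 2 we define the distribution and show that it cannot decay exponentially in two directions, whatever the Hamiltonian. In Section 3 we find its exact tail for finitely many point anyons in a box, away from the walls, in states of finite mean square energy. In Section 4 we perform the sum over braids at the order of the second virial coefficient, and obtain the formula and the sum rule which replace Eqs. (43) and (45) of [3]. Section 5 contains concluding remarks.

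## 2. Velocity of an Anyon in Two Dimensions

In the anyon gauge, a wave function of $N$ particles is

$$\Psi(X)=\exp\Big(i\nu\sum_{i<j}\phi_{ij}\Big)\Phi(X),\qquad X=(x_1,\dots,x_N), \tag{1}$$

where $\phi_{ij}$ is the multivalued polar angle of $x_i-x_j$ and $\Phi\in L^2(\mathbb R^{2N})$ is symmetric. When $\Phi$ need not be symmetric, we call (1) a *section*. Derivatives act on local branches.

Fix a unit vector $e$. Let $l$ be a line traced by $x_1$ parallel to $e$, with the other particles held fixed. Almost every such line misses the other particles. Continuation along it turns a section $u$ into a function $u_l\in L^2(\mathbb R)$, defined up to a constant phase. Translation along these lines is a unitary group $U(s)=e^{is\hat p}$, and $\hat p=-ie\cdot\nabla_1$ is the mechanical momentum along $e$. Its distribution is

$$f_e(p)=\int|\widehat{u_l}(p)|^2\,dl. \tag{2}$$

Here the Fourier transform is unitary, and $dl$ is Lebesgue measure in the other $2N-1$ coordinates. For a mixed state we average (2) over its components.

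Suppose that $N\ge2$ and that, for two non-parallel directions and some $\epsilon>0$,

$$\int e^{\epsilon|p|}\big(f_e(p)+f_{e'}(p)\big)\,dp<\infty. \tag{3}$$

If $\Psi\ne0$, Fubini's theorem lets us fix distinct $x_2,\dots,x_N$ so that $\psi=\Psi(\cdot,x_2,\dots,x_N)$ is nonzero and still satisfies (3). Take affine coordinates $(\xi,\eta)$ along $e,e'$ with origin at $x_2$, and a square $[-b,b]^2$ containing none of $x_3,\dots,x_N$. Let $\psi_1,\psi_2,\dots$ be the branches of $\psi$ on its successive quadrants, each continued from the preceding one. Thus $\psi_5=e^{\pm2\pi i\nu}\psi_1$.

We use Bernstein's argument on separate analyticity [10]. By (3), the $L^2$-valued function $\xi\mapsto\psi_k(\xi,\cdot)$ extends holomorphically to a strip around the real axis. Expand $\psi_k$ in products of the normalized Legendre polynomials of its quadrant. The coefficients then obey $|c_{mn}|\le C\vartheta^m$ for some $\vartheta<1$. The other direction gives $|c_{mn}|\le C\vartheta^n$, and therefore

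$$|c_{mn}|\le C\vartheta^{(m+n)/2}. \tag{4}$$

Consequently $\psi_k$ agrees almost everywhere with a function analytic in a neighbourhood of the *closed* quadrant, including the origin.

On almost every coordinate line crossing the common edge of two quadrants, $\psi$ is analytic. The extensions of $\psi_k$ and $\psi_{k+1}$ therefore agree near the origin. After four steps we have $\psi_1=e^{\pm2\pi i\nu}\psi_1$, so $\psi$ vanishes near the origin. By analyticity along $e$, it vanishes on a strip. Every line parallel to $e'$ crosses this strip, so $\psi=0$, a contradiction. If a mixed state satisfied (3), so would its components. We have proved:

**Theorem 1.** *Let $0<\nu<1$ and $N\ge2$. In any state of $N$ anyons in the plane, pure or mixed, $f_e$ has a finite exponential moment for at most one pair of directions $\pm e$.*

In particular, no square-integrable anyon wave function has bounded momenta in every direction. No walls are involved here: bosons and fermions in a harmonic trap do satisfy (3).

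One exceptional direction can occur. Take $\Psi=e^{-|X|^2}$ on the sector where the second coordinates of the particles increase, and extend it by the exchange rule. Horizontal lines never leave a sector, so the horizontal distribution is Maxwellian. Nor can $|p|$ in (3) be replaced by $|p|^\kappa$ with $\kappa<1$, as Gevrey wave packets with disjoint compact supports show.

## 3. Tail of the Momentum Distribution

Let the particles be enclosed in an open square $\Lambda$. Let $H$ be the Friedrichs extension of $-\Delta$ from smooth sections with compact support in $\Lambda^N$ minus the collisions. This is the hard-disc Hamiltonian of [3] in the limit of zero radius.

Hard walls produce a tail for any statistics. We therefore look through a real window $\chi\in C_c^\infty(\Lambda)$, $\chi\not\equiv0$, which means that we apply (2) to $\chi(x_1)\Psi$. We write $d(X)=\min_{j\ne1}|x_1-x_j|$. Constants $C$ may depend on $N,\nu,\Lambda,\chi$.

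Put $\delta_s=U(s)-2+U(-s)$, so that $\|\delta_su\|^2=\int16\sin^4(ps/2)f_e(p)\,dp$. Then

$$\sup_{s>0}s^{-1-\nu}\|\delta_su\|\ \asymp\ \sup_{K>0}K^{1+\nu}\|\mathbf 1_{|\hat p|>K}u\|. \tag{5}$$

One inequality follows from $\sin^4x\le\min(1,x^4)$ and $2+2\nu<4$. The other follows by averaging over $0<s<1/K$.

### A single pair

Let $r=x_1-x_j$ have polar angle $\theta$, let $c=(x_1+x_j)/2$, and let $Y$ denote the remaining coordinates. For the moment the only monodromy in $(r,c)$ is $e^{2\pi i\nu}$ around $r=0$. We have $\hat p=\hat k+\hat P/2$, where $\hat k=-ie\cdot\nabla_r$ and $\hat P=-ie\cdot\nabla_c$ commute.

Let $\mathcal W$ be the completion of the smooth sections with compact support in $\{r\ne0\}$, in the norm $\|w\|+\|\Delta w\|$. On every circle around the origin, $\int|\partial_\theta w|^2\ge\min(\nu,1-\nu)^2\int|w|^2$, as in [11]. Apply this to $w$ and to its Cartesian derivatives, and integrate by parts. We get

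$$\||r|^{-2}w\|\le C\||r|^{-1}\nabla w\|\le C'\|\nabla^2w\|=C'\|\Delta w\|. \tag{6}$$

Let $g=\zeta_0(|r|)\,|r|^\nu e^{i\nu\theta}$, where $\zeta_0$ is a smooth cutoff equal to 1 near zero. Let $h$ be the Friedrichs operator $-\Delta_r$ on sections with the exchange property $u(\theta+\pi)=e^{i\pi\nu}u(\theta)$. Its angular momenta are $\nu+2\mathbb Z$, and only $\nu$ has modulus less than one. The standard description of its domain [12] is that $D(h)$ is the direct sum of $\mathbb Cg$ and the domain of the closed minimal operator. Thus every $u\in D(h)$ has the form

$$u=Ag+w,\qquad |A|+\|w\|_{\mathcal W}\le C\|(h+1)u\|. \tag{7}$$

We compute the tail of $g$. Take $e$ horizontal and write $r=x+iy$. For $y>0$,

$$(x+iy)^\nu=\frac{e^{i\pi\nu/2}}{\Gamma(-\nu)}\int_0^\infty k^{-1-\nu}\big(e^{ikx-ky}-1\big)\,dk. \tag{8}$$

Away from $k=0$, the Fourier transform in $x$ therefore has squared modulus $2\pi\Gamma(-\nu)^{-2}k^{-2-2\nu}e^{-2ky}\mathbf 1_{k>0}$. The lines $y<0$ contribute in the same way to $k<0$. Integration over $y$ gives $\pi\Gamma(-\nu)^{-2}|k|^{-3-2\nu}$. The discarded part $(1-\zeta_0)(x+iy)^\nu$ has a square-integrable second $x$-derivative, so its transform has norm $O(K^{-2})$ on $|k|>K$. Hence

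$$K^{2+2\nu}\|\mathbf 1_{\pm\hat k>K}\,g\|^2\longrightarrow\frac{\pi}{(2+2\nu)\Gamma(-\nu)^2}. \tag{9}$$

Now let $\mathcal E$ be the space of all $u=A(c,Y)g(r)+w$ for which

$$\|u\|_{\mathcal E}=\|A\|_{L^2}+\|w\|_{L^2(dc\,dY;\mathcal W)}+\|\Delta_cu\|<\infty.$$

Multiplication by a smooth function $\varphi$ with bounded derivatives up to order two is bounded on $\mathcal E$. Indeed, the derivatives of order $n\le2$ of $(\varphi-\varphi|_{r=0})g$ are $O(|r|^{1+\nu-n})$, and cutting off near $r=0$ shows that this section lies in $\mathcal W$.

By (6), $w$ has norm $O(K^{-2})$ both on $|\hat k|>K$ and on $|r|<1/K$. Also $u$ has norm $O((\epsilon K)^{-2})$ on $|\hat P|>2\epsilon K$, and off this spectral set $|\hat p-\hat k|\le\epsilon K$. We use (9), let $K\to\infty$, and then let $\epsilon\to0$. For $u\in\mathcal E$ this gives

$$K^{2+2\nu}\|\mathbf 1_{\pm\hat p>K}u\|^2\to\frac{\pi\|A\|^2}{(2+2\nu)\Gamma(-\nu)^2},\qquad K^{2+2\nu}\|\mathbf 1_{|r|<1/K}u\|^2\to\frac{\pi\|A\|^2}{1+\nu}. \tag{10}$$

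The same estimates with $\epsilon=1/2$, together with (5), give

$$\|\delta_su\|+\|\mathbf 1_{|r|<s}u\|\le Cs^{1+\nu}\|u\|_{\mathcal E}. \tag{11}$$

### Many particles

Let $\Psi\in D(H)$ be a wave function. We must show that collisions of three or more particles add nothing to (10), without knowing the form of $\Psi$ near them.

Let $R(X)$ be the smaller of $\operatorname{dist}(\operatorname{supp}\chi,\partial\Lambda)$ and the distance from $x_1$ to its *second* nearest neighbour. For $N=2$ take the former. The function $R$ is $\sqrt2$-Lipschitz.

The diamagnetic inequality gives $|\Psi|\le(1-\Delta)^{-1}|(H+1)\Psi|$, with the ordinary Laplacian of $\mathbb R^{2N}$ on the right. The Hardy inequality $\||v|^{-\sigma}F\|\le C\|F\|_{H^\sigma(\mathbb R^4)}$ holds for $0\le\sigma<2$ [13]. We apply it to this majorant, with $\sigma=1+\nu$ and $v=(x_j-x_1,x_k-x_1)$ for each pair $j,k$. The result is

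$$\|R^{-1-\nu}\Psi\|\le C\|(H+1)\Psi\|. \tag{12}$$

Take a Whitney covering of $\{R>0\}$ by balls $B_\alpha$ with centres $X_\alpha$ and radii $\rho_\alpha=10^{-4}R(X_\alpha)$, such that the concentric balls $100B_\alpha$ have bounded overlap. Let $\varphi_\alpha$ be a subordinate partition of unity with $|\nabla^n\varphi_\alpha|\le C\rho_\alpha^{-n}$ for $n\le2$. Define

$$u_\alpha=\varphi_\alpha\chi\Psi,\qquad b_\alpha=\rho_\alpha^{1-\nu}\|H\Psi\|_{L^2(100B_\alpha)}+\rho_\alpha^{-1-\nu}\|\Psi\|_{L^2(100B_\alpha)},$$

and discard the indices with $u_\alpha=0$. By (12),

$$\sum_\alpha b_\alpha^2\le C\|(H+1)\Psi\|^2. \tag{13}$$

If $\zeta$ is a smooth cutoff on the scale $\rho_\alpha$, supported in $30B_\alpha$, then $\zeta\Psi\in D(H)$. The Caccioppoli inequality gives

$$\|H\zeta\Psi\|+\rho_\alpha^{-2}\|\zeta\Psi\|\le C\rho_\alpha^{\nu-1}b_\alpha. \tag{14}$$

The balls are of two kinds.

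(i) *The ball $10B_\alpha$ meets no plane $x_1=x_j$.* Then the angles $\phi_{1j}$ have single-valued branches on it, and $x_1$ stays away from the walls. Membership in a Friedrichs domain is expressed by the form domain and the weak equation, both of which are local. So $u_\alpha$ lies in the domain of the tensor sum $-\Delta_1+H'$, where $H'\ge0$ is the Hamiltonian of the other particles, and this operator acts on it as $H$ does. By (14), $\|\hat p^2u_\alpha\|\le C\rho_\alpha^{\nu-1}b_\alpha$. Also $d>\rho_\alpha$ on $B_\alpha$.

(ii) *The ball $10B_\alpha$ contains a point $X_*$ with $x_1=x_j$.* On $100B_\alpha$ we then have $|x_1-x_j|<160\rho_\alpha$, while all other particles and the walls are farther than $9000\rho_\alpha$ from both. The angles between the pair and the other particles have single-valued branches there, so we are in the situation of a single pair.

Choose $\zeta$ radial about $X_*$, equal to 1 up to radius $11\rho_\alpha$, and supported within radius $20\rho_\alpha$. It is symmetric in $x_1,x_j$, so $\zeta\Psi$ has the exchange property. As in (i), $\zeta\Psi$ lies in the domain of

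$$2h-\tfrac12\Delta_c+H'',$$

where $H''$ acts on $Y$. The three terms are nonnegative and commute, so (14) bounds each of them separately. By (7), $\zeta\Psi\in\mathcal E$, and hence $u_\alpha=\varphi_\alpha\chi\zeta\Psi\in\mathcal E$. We may now apply (11), with $\rho_\alpha$ as the unit of length.

In both cases we obtain

$$\|\delta_su_\alpha\|+\|\mathbf 1_{d<s}u_\alpha\|\le Cs^{1+\nu}b_\alpha\qquad(s\le\rho_\alpha). \tag{15}$$

Let $u_J=\sum_{\alpha\in J}u_\alpha$ for any set of indices $J$. The terms with $\rho_\alpha\ge s$ are estimated by (15) and bounded overlap, since $\delta_su_\alpha$ is supported in $2B_\alpha$. For the sum of the other terms we use $\|\delta_s\|\le4$, bounded overlap, and $\|u_\alpha\|\le C\rho_\alpha^{1+\nu}b_\alpha\le Cs^{1+\nu}b_\alpha$. With (5), this gives for every $K>0$

$$K^{2+2\nu}\Big(\|\mathbf 1_{|\hat p|>K}u_J\|^2+\|\mathbf 1_{d<1/K}u_J\|^2\Big)\le C\sum_{\alpha\in J}b_\alpha^2. \tag{16}$$

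It remains to identify the limits. We claim that $C_{\alpha\beta}=\lim K^{2+2\nu}\langle u_\alpha,\mathbf 1_{d<1/K}u_\beta\rangle$ exists, and that for $\omega\in C_c^\infty(\mathbb R\setminus\{0\})$

$$K^{2+2\nu}\langle u_\alpha,\omega(\hat p/K)u_\beta\rangle\longrightarrow\frac{(1+\nu)C_{\alpha\beta}}{\Gamma(-\nu)^2}\int\omega(x)|x|^{-3-2\nu}dx. \tag{17}$$

There are three cases.

- If the compact supports are disjoint, both limits vanish. Indeed, $\omega(\hat p/K)$ is an integral of $U(s)$ against a Schwartz function on the scale $1/K$.
- If one ball is of kind (i), both limits vanish. The corresponding piece is zero on $d<1/K$ for large $K$ and has a tail of norm $O(K^{-2})$, while the other piece obeys (16).
- Otherwise both balls are of kind (ii) and they intersect. Then $10B_\beta\subset100B_\alpha$, so they involve the same $j$. Since $100B_\alpha$ is convex, continuation along a line within it is the same as for a single pair. The claim follows from (10), applied at all multiples of $K$, and polarization.

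For finite $J$ we sum (17) over $\alpha,\beta\in J$. The limiting measure has no atoms and (16) controls large $|x|$, so $\omega$ may be replaced by the indicator of $\pm x>1$. Finally, (13) and (16) show that the complement of a large finite $J$ contributes arbitrarily little, uniformly in $K$. The relation between the two limits therefore holds for $\chi\Psi$. The same bounds extend it to mixed states with $\langle H^2\rangle<\infty$, by dominated convergence.

Let $\mathcal C(\Psi)$ denote the limit of $K^{2+2\nu}\|\mathbf 1_{d<1/K}\chi\Psi\|^2$. Its square root is a seminorm on the wave functions in $D(H)$, continuous in the graph norm. It is not identically zero: put one pair in the state $g(r)$, with a small cutoff, inside the window, and put the others in disjoint smooth packets.

Now let $W$ be a bounded real symmetric potential. The eigenfunctions of $H+W$ span a graph-dense subspace, so at least one has $\mathcal C>0$. The Gibbs state gives each of them positive weight. It also has $\langle H^2\rangle<\infty$, because the diamagnetic inequality makes the partition function finite at every temperature. We arrive at:

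**Theorem 2.** *Let $0<\nu<1$ and $2\le N<\infty$. Consider a state of $N$ point anyons in $\Lambda$ with $\langle H^2\rangle<\infty$, and let $f_e$ be its momentum distribution through the window $\chi$. Then*

$$\mathcal C=\lim_{s\to0}s^{-2-2\nu}\big\langle\chi(x_1)^2\,\mathbf 1_{d<s}\big\rangle$$

*exists and is finite. For every direction $e$ and either sign,*

$$\lim_{K\to\infty}K^{2+2\nu}\int_{\pm p>K}f_e(p)\,dp=\frac{\mathcal C}{2\,\Gamma(-\nu)^2}. \tag{18}$$

*In the Gibbs state of $H+W$, with $W$ bounded, at any temperature $0<T<\infty$, we have $\mathcal C>0$. There the absolute moment of order $\kappa\ge0$ is finite exactly when $\kappa<2+2\nu$.*

The factor $\Gamma(-\nu)^{-2}$ tends to zero at the Bose and Fermi points, where the ideal gas has no such tail. Equation (8) shows where the tail comes from. It is carried by waves that decay away from the line through the other particle. Such evanescent waves are absent from a superposition on the real energy shell.

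## 4. The Dilute Gas - Summing over Braids, and the Sum Rule

We now take the grand canonical state of $H$ at fugacity $z$. Let $\gamma(x',x)$ be the one-body density matrix, with the branch at $x'$ obtained by continuation along the segment from $x$. The Fourier transform of the distribution through a window, summed over the particles, is $\int\chi(x+se)\chi(x)\gamma(x+se,x)\,dx$. For a homogeneous gas and a wide window, the normalized characteristic function is thus $\gamma(s)/\gamma(0)$.

We expand $\gamma=z\gamma_1+z^2\gamma_2+\cdots$ and let $\Lambda\uparrow\mathbb R^2$ in each coefficient, as one does to define virial coefficients. Put

$$\lambda^2=\frac{4\pi}T,\qquad t=\frac2T,\qquad q=\frac{s^2}{4t},\qquad G^0_t(x)=\frac{e^{-|x|^2/4t}}{4\pi t},\qquad\mu=1-\nu.$$

The Maxwellian $M_T(p)=(\pi T)^{-1/2}e^{-p^2/T}$ has characteristic function $e^{-2q}$, and $\gamma_1=\lambda^{-2}e^{-2q}$.

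Let the relative positions $r,r'$ have moduli $\rho,\rho'$, and let $\phi\in(-\pi,\pi)$ be the angle from $r$ to $r'$. Let $\widetilde G_t$ be the heat kernel of the universal cover of the punctured plane. The sum over the braid group $B_2=\mathbb Z$ is [4,14]

$$G_t(r',r)=\sum_{k\in\mathbb Z}e^{i\pi\nu k}\,\widetilde G_t(\rho',\rho,\phi-\pi k)=\frac{e^{-(\rho^2+\rho'^2)/4t}}{2\pi t}\sum_{\ell\in\nu+2\mathbb Z}I_{|\ell|}(w)\,e^{i\ell\phi},\qquad w=\frac{\rho\rho'}{2t}. \tag{19}$$

Separating the centre of mass and subtracting the disconnected term, we have

$$\gamma_2=2\lambda^{-2}e^{-q}\tau(q),\qquad\tau(q)=\int\big[G_t(r+se,r)-G^0_t(se)\big]\,d^2r. \tag{20}$$

By rotation and scaling, the integral depends only on $q$.

To justify the infinite-volume limit, we read (19) in terms of Brownian bridges, as in [14]. Without their phases, the even terms add up to $G_t^0(se)$. The difference is therefore at most $2G^0_t(se)$ times the probability that the bridge, closed by its chord, winds around the origin. This probability has Gaussian decay in $r$, locally uniformly in $s$ and $t$. The odd terms are together bounded by $G_t^0(2r+se)$. In the two-particle path integral, the walls only insert an indicator function which increases to one. Dominated convergence gives (20), and also the continuity of $\tau$ on $[0,\infty)$.

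The same description gives $\tau(\infty)$. The subtracted even terms contribute at most $2G_t^0(se)$ times the mean area of the convex hull of the bridge, which tends to zero as $s\to\infty$. In the odd terms put $r=v-se/2$. For fixed $v$ off the axis, $\phi\to\pm\pi$ according to the side on which $v$ lies. The bridge from $-r$ to $r+se$ recedes from the origin, so in the limit the term $k=\pm1$ carries the entire weight $G^0_t(2v)$. Each half-plane has total weight $1/8$, and so

$$\tau(\infty)=\tfrac14\cos\pi\nu. \tag{21}$$

We find $\tau$ from a differential equation. For fixed $r$, the function $G_t(\cdot,r)$ solves the heat equation in the plane slit along $\phi=\pm\pi$. The identity $2\ell I_\ell=w(I_{\ell-1}-I_{\ell+1})$ makes the following sum telescope:

$$\sum_{\ell\in\nu+2\mathbb Z}\ell\,I_{|\ell|}(w)=\frac w2\big(I_{-\mu}(w)-I_\mu(w)\big)=\frac{\sin\pi\nu}{\pi}\,wK_\mu(w).$$

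Write $\kappa_\nu=\pi^{-2}\sin^2\pi\nu$ and $\Xi(w)=e^wK_\mu(w)$. The jump across the slit is then

$$\big[\partial_\phi G_t\big]_{-\pi}^{\pi}=-\frac{\kappa_\nu}t\,e^{-(\rho+\rho')^2/4t}\,w\,\Xi(w). \tag{22}$$

Let $\psi(s,t)$ be smooth with compact support in $s,t>0$. Apply Green's formula in $r'$ to $G_t$ and $\psi(|r'-r|,t)$. The normal derivative of $\psi$ vanishes on the slit. The tip contributes nothing, since $G_t=O(\rho'^{\,\nu})$ and $\nabla G_t=O(\rho'^{\,\nu-1})$ there. Hence

$$\iint(G_t-G_t^0)\,(\partial_t+\Delta)\psi\;d^2r'\,dt=-\iint\psi(\rho+\rho',t)\,\big[\partial_\phi G_t\big]_{-\pi}^{\pi}\,\frac{d\rho'}{\rho'}\,dt.$$

We integrate this over $r$, and substitute $\rho=s(1+y)/2$, $\rho'=s(1-y)/2$ on the right. On the left we use $(\Delta-\partial_t)\tau=t^{-1}e^{-q}(qe^q\tau')'$. The result, in the sense of distributions on $q>0$, is

$$(qe^q\tau')'=\kappa_\nu\,q\int_0^1\frac{1+y^2}2\;\Xi\Big(\frac{q(1-y^2)}2\Big)dy. \tag{23}$$

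On the factor $\Xi$, the operator $q\partial_q$ acts as $-\frac{1-y^2}{2y}\partial_y$. An integration by parts then shows that the right side is the derivative of $\kappa_\nu q^2\int_0^1y^2\,\Xi\,dy$. There is no boundary term, because $\Xi(w)=O(w^{\nu-1})$ at zero. The constant of integration vanishes, since otherwise $\tau$ would diverge logarithmically at $q=0$.

Next insert $\Xi(w)=\int_0^\infty e^{-2wS^2}\cosh(\mu u)\,du$, where $S=\sinh(u/2)$, and change variable from $y$ to $a=(1-y^2)S^2$. This gives

$$\tau'(q)=q\int_0^\infty m(a)\,e^{-q(1+a)}\,da,\qquad m(a)=\frac{\kappa_\nu}2\int_{S>\sqrt a}\frac{\sqrt{S^2-a}}{S^3}\cosh(\mu u)\,du. \tag{24}$$

The function $m$ decreases to zero at infinity and is $O(a^{-1/2})$ at zero. With (21), we obtain

$$\tau(q)=\frac{\cos\pi\nu}4+\int_0^\infty m(a)\,\frac{\partial}{\partial a}\frac{e^{-q(1+a)}}{1+a}\,da. \tag{25}$$

The density $n$ satisfies $n\lambda^2=z+O(z^2)$. The coefficient of $n\lambda^2$ in $\gamma(s)/\gamma(0)$ is therefore $2e^{-q}\tau(q)-2\tau(0)e^{-2q}$. By (25) and one more integration by parts, it equals

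$$\frac{\cos\pi\nu}2\big(e^{-q}-e^{-2q}\big)+\int_0^\infty L_\nu(a)\big(e^{-q(2+a)}-e^{-2q}\big)da,\qquad L_\nu(a)=-\frac{2m'(a)}{1+a}. \tag{26}$$

Every exponential here is the characteristic function of a Maxwellian. Moreover,

$$\int_0^\infty aL_\nu(a)\,da=2\int_0^\infty\frac{m(a)}{(1+a)^2}\,da=2\big(\tau(\infty)-\tau(0)\big).$$

The value $\tau(0)$ is the quantity computed in [4]. To recover it, insert the factor $e^{-w(\cosh x-1)}$ in (20) at $s=0$, and use $\int_0^\infty e^{-w\cosh x}I_{|\ell|}(w)\,dw=e^{-|\ell|x}/\sinh x$. Then

$$\tau(0)=\frac12\lim_{x\to0}\Big[\frac{2\cosh\mu x}{\sinh^2x}-\frac1{\cosh x-1}\Big]=\frac{\mu^2}2-\frac14.$$

Collecting these results, we have:

**Theorem 3.** *Let $0<\nu<1$. For the ideal gas of point anyons, with the infinite-volume limit taken term by term, the density expansion of the distribution of any component of the mechanical momentum begins*

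$$f=M_T+n\lambda^2\Big[\frac{\cos\pi\nu}2\big(M_{T/2}-M_T\big)+\int_0^\infty L_\nu(a)\big(M_{T(1+a/2)}-M_T\big)\,da\Big]+\cdots. \tag{27}$$

*The weights are positive. With $S=\sinh(u/2)$, they are*

$$L_\nu(a)=\frac{\sin^2\pi\nu}{2\pi^2(1+a)}\int_{S>\sqrt a}\frac{\cosh\big((1-\nu)u\big)}{S^3\sqrt{S^2-a}}\,du, \tag{28}$$

*and they obey the sum rule*

$$\int_0^\infty a\,L_\nu(a)\,da=\cos^2\frac{\pi\nu}2-(1-\nu)^2. \tag{29}$$

The first term in the bracket has the form found in [3]. By (29), the second disappears as $\nu\to0$ or $1$, leaving the Bose and Fermi corrections. The kinetic pressure $\Pi=2n\int p^2f\,dp$ is given by

$$\frac{\Pi}{nT}=1+n\lambda^2\Big[-\frac{\cos\pi\nu}4+\frac12\int_0^\infty aL_\nu\,da\Big]+\cdots=1+n\lambda^2\Big[\frac14-\frac{(1-\nu)^2}2\Big]+\cdots,$$

in agreement with [4]. Thus the cusp of the second virial coefficient at the Bose point comes entirely from the hot Maxwellians.

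Two independent checks are available. For semions, (28) is elementary:

$$L_{1/2}(a)=\frac1{4\pi\,a^{3/2}(1+a)}. \tag{30}$$

Its first moment is $1/4$, as (29) requires. For general $\nu$, the large-$a$ behaviour $L_\nu(a)\propto a^{-2-\nu}$ gives the first-order term of (27) the tail

$$\frac{2n}\pi\,\sin^2(\pi\nu)\,\Gamma(1+\nu)\Big(\frac T8\Big)^\nu|p|^{-3-2\nu}. \tag{31}$$

On the other hand, (19) gives the pair correlation $2(T|r|^2/8)^\nu/\Gamma(1+\nu)$ at short distance. The reflection formula for $\Gamma$ shows that these two expressions stand in exactly the ratio (18).

## 5. Concluding Remarks

We have shown that fractional statistics is incompatible with an isotropic Maxwell law. The obstruction is kinematic: exponential decay in two directions would make the wave function analytic at a collision, where it has to be branched. For point anyons in equilibrium, the branch point produces a power tail. Its ratio to the probability of a close pair depends on $\nu$ alone, and not on the particle number, the temperature or a bounded potential.

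The Maxwellian remains the leading term at low density, as the random-wave argument of [2,3] predicts. At the next order, the exchange term is accompanied by a continuum of temperatures above that of the gas, and the sum rule (29) constrains this continuum. Since (27) is built from isotropic Maxwellians, the same formula with planar Maxwellians gives a function of the vector $\vec p$ with the correct projection in every direction.

The constants in Section 3 depend on $N$, so we have not proved (18) in the thermodynamic limit at fixed density. Likewise, Theorem 3 identifies a coefficient and makes no claim about the convergence of the series. A version of (12) that is uniform in the volume would be the first step towards the tail of the infinite gas.
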